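\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Max}{\operatorname{MAX}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Diagonals of a Polygon Form an Optimal First Layer for Computing the Maximum with Two Hidden ReLU Layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

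\begin{document}
\maketitle

\begin{abstract}
Two hidden ReLU layers are known to compute the maximum of $n$ numbers when the first layer compares all pairs of inputs.
For six inputs, a hexagon identity uses only twelve of the fifteen pairs.
We determine exactly what the first layer needs, for every $n\ge4$.
A set of comparisons suffices if and only if every four inputs contain two disjoint compared pairs, and then $2^{O(n)}$ gates suffice in the second layer.
In particular, the $n(n-3)/2$ diagonals of an $n$-gon suffice, which is nine for six inputs.
An invariant built from the entropy function shows that no network has fewer first-layer gates, whatever its real weights and biases.
Hence the least first width is exactly $n(n-3)/2$ when skip connections are allowed.
Without them it is larger by at most $n+1$.
\end{abstract}

\section{Introduction}

A ReLU network is built from affine maps and from gates that compute $\ReLU(t)=\max(t,0)$.
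Such networks represent exactly the continuous piecewise linear functions~\cite{ABMM}, and each of these functions is a signed sum of maxima of affine functions~\cite{WS}.
The study of exact representations therefore centers on $\Max_n(x)=\max\{x_0,\ldots,x_{n-1}\}$.
A knockout tournament computes it with $\lceil\log_2n\rceil$ hidden layers, which Hertrich, Basu, Di~Summa, and Skutella~\cite{HBDS} conjectured to be optimal.
Bakaev et~al.~\cite{BBHSY} refuted this by computing $\Max_5$ with two hidden layers, and computer searches then reached eight~\cite{WB} and twelve~\cite{Ruess} inputs.
Brunck, Hertrich, Rue\ss, Stade, and Yehudayoff~\cite{BHRSY} proved that two hidden layers suffice for every $n$; see also~\cite{Zim,TR}.

With the depth settled, the widths remain to be understood.
Myrisiotis~\cite{Myr} gave an identity for $\Max_6$ that uses only twelve pairwise maxima, those over the sides and the short diagonals of a hexagon, and derived a network of widths $17$ and $41$.
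That paper asks for the smallest widths, and proposes to look for a similar identity on a heptagon.
For general $n$, Zimmermann~\cite{Zim} compares all pairs and obtains the widths $\binom n2+n+1$ and $2^{O(n\log n)}$.
Safran~\cite{Saf} proved that width $\Omega(n^2)$ is necessary.
We characterize the sets of pairwise maxima that admit an identity, and show that the smallest of them cannot be beaten by any other first layer.

\subsection{Our Results}

Let $G$ be a graph on $\{0,\ldots,n-1\}$.
A \emph{$G$-form} is a linear combination of the coordinates $x_i$ and of the maxima $\max(x_a,x_b)$ over the edges $\{a,b\}$ of $G$.
Call $G$ \emph{admissible} if every four vertices contain two disjoint edges.
This says that any four inputs can play a knockout tournament whose first round lies in $G$.

\begin{theorem}[restated as Theorem~\ref{thm:identity}]\label{ithm:identity}
Let $G$ be an admissible graph on $n\ge4$ vertices.
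There are a positive integer $\lambda$, signs $s_1,\ldots,s_K$ with $K=2^{O(n)}$, and $G$-forms $F_0,\ldots,F_K$ with integer coefficients such that for every $x\in\R^n$,
\[
\lambda\Max_n(x)=F_0(x)+\sum_{k=1}^Ks_k\left|F_k(x)\right|.
\]
The coefficients of each of $F_1,\ldots,F_K$ sum to zero.
\end{theorem}

The diagonals of an $n$-gon form an admissible graph with $n(n-3)/2$ edges.
For six inputs, this lowers the twelve pairwise maxima of~\cite{Myr} to nine.
Both the hypothesis and the number of edges are best possible.
The number of edges remains so even against gates that read arbitrarily many inputs.

\begin{theorem}[restated as Theorem~\ref{thm:lower}]\label{ithm:lower}
Let $n\ge4$.
If $G$ is not admissible, then no such identity exists, even with real coefficients and any number of terms.
Moreover, every ReLU network with two hidden layers that computes $\Max_n$ on $[0,1]^n$ has at least $n(n-3)/2$ gates in its first layer.
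This holds for arbitrary real weights and biases, any second width, and with skip connections.
\end{theorem}

A skip connection lets a layer read all earlier layers, including the input.
Without skip connections, some gates must be spent on carrying the coordinates forward.

\begin{corollary}[restated as Corollary~\ref{cor:network}]\label{icor:network}
Let $n\ge4$.
With skip connections, the least first width of a network with two hidden layers that computes $\Max_n$ on $\R^n$ is exactly $n(n-3)/2$.
Without them, it lies between $n(n-3)/2+2$ and $\binom n2+1$.
Both upper bounds hold with second width $2^{O(n)}$, rational weights, and zero biases.
\end{corollary}

The network without skip connections improves both width bounds of~\cite{Zim}.
For $n=6$ its first width is $16$, compared with $17$ in~\cite{Myr}.

\subsection{Our Techniques}

The function $\Max_n$ is the support function of a simplex, and one second-layer gate computes the support function of a pyramid over a parallelepiped.
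Following~\cite{BHRSY}, we attach a signed sum of parallelepipeds to each face of the simplex, so that the boundary of the sum is given by the sums attached to the facets of that face.
Our task is to do this using only the edge directions of $G$, although a triangle of the simplex may contain just one of them.

Encoding lattice points as monomials turns this task into a sequence of divisions by $X_a-X_b$, for edges $\{a,b\}$ of $G$.
We start by attaching $L(X_b/X_a)$ to every pair $a<b$, compared or not, where the Laurent polynomial $L$ approximates the logarithm near $1$.
The sum around a triangle is divisible by all three differences, so any one edge can be used.
Since the logarithm turns products into sums, this sum also vanishes to high order when the variables are equal.
Each later division uses up one order of vanishing.

For the lower bound we examine the network at inputs where a few coordinates tie for the maximum.
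Ties of three and four coordinates force admissibility.
They do not settle the case of general gates.
For example, the six sides of a hexagon, together with two gates reading $\{0,2,4\}$ and $\{1,3,5\}$, pass both tests with only eight gates.
We show that a minimal counterexample to the bound contains one specific configuration on five inputs.
For that configuration we construct a linear functional that vanishes on every possible second-layer gate, and whose value on $\Max_5$ is a nonzero entropy.

\subsection{Other Related Work}

Chains of parallelepipeds, their cones, and the induction through boundaries are due to Brunck et~al.~\cite{BHRSY}.
They remove the obstruction to filling a cycle with a doubling map, a role played here by the polynomial $L$.
Cheng~\cite{Cheng} treats these chains as a Koszul complex in order to study integer weights.
The idea of removing a lower-dimensional error with face operators is due to Zimmermann~\cite{Zim} and Myrisiotis~\cite{Myr2}; see~\cite[Section~3]{Cheng}.
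Lemmas~\ref{lem:negligible} and~\ref{lem:cones} are versions of these tools, and we claim no novelty for their statements.
The iterated differences behind them are Hadwiger's invariants, for which see~\cite{JT}, and our proof uses the filtration of Varchenko and Gelfand~\cite{VG}.

Safran's bound~\cite{Saf} combines Tur\'an's theorem with a restriction to a few inputs, and rests on the fact that one hidden layer cannot compute $\Max_3$~\cite{MB}.
Our test on three inputs is this argument.
By itself, that test cannot give more than $n^2/4$ gates.
The functional on five inputs is modeled on the Dehn invariant.
The link between the entropy function and scissors congruence goes back to Cathelineau~\cite{Cat}.

\subsection{Discussion}

The sides and short diagonals of an $n$-gon form an admissible graph exactly when $4\le n\le7$.
So an identity on the heptagon, as proposed in~\cite{Myr}, exists if the forms may also contain the coordinates, and the same plan fails for every $n\ge8$.

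For six inputs our gain is in the first layer only.
We do not reduce the thirty-nine terms of the hexagon identity, and that identity, unlike ours, needs no coordinates inside its forms.
We have not optimized the constant in $2^{O(n)}$.

\subsection{Open Problems}

\paragraph{Carrying the coordinates.}
Without skip connections, our two bounds differ by $n-1$.
For six inputs they leave the range from $11$ to $16$.

\paragraph{Short identities.}
Is there an identity on the nine diagonals of the hexagon that is as short as the one in~\cite{Myr}?

\paragraph{Trading the widths.}
We do not know whether a larger first layer, with arbitrary weights, allows a second layer of width $2^{o(n)}$.

\subsection*{AI Disclosure}

This paper, including its proofs, was produced by a large language model.
The proofs use no computer calculation and have not been formally verified.

\subsection{Paper Organization}

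Section~\ref{sec:prelim} defines networks and the derivative operators used throughout.
Theorem~\ref{ithm:identity} is proved in Section~\ref{sec:identity}, Theorem~\ref{ithm:lower} in Section~\ref{sec:lower}, and Corollary~\ref{icor:network} in Section~\ref{sec:network}.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{0,\ldots,n-1\}$.
The unit vectors of $\R^n$ are $\e_i$, and their sum is $\one$.
For nonempty $B\subseteq[n]$ put $M_B(x)=\max_{i\in B}x_i$.
Let $U_B$ be the space of vectors with support in $B$ and coordinate sum zero.

\begin{definition}[Networks]
A network with two hidden layers, of widths $m$ and $m'$, has first-layer gates $r_j=\ReLU(w_j\cdot x+b_j)$ for $1\le j\le m$, and output
\[
g_0+\sum_{k=1}^{m'}c_k\ReLU(g_k).
\]
With \emph{skip connections}, $g_0,\ldots,g_{m'}$ are arbitrary affine functions of $x,r_1,\ldots,r_m$.
Without them, $g_1,\ldots,g_{m'}$ are affine functions of $r_1,\ldots,r_m$, and $g_0$ is constant.
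\end{definition}

For a continuous piecewise linear function $F$ and $u\in\R^n$, define the linear operators
\[
T_uF(x)=\lim_{\varepsilon\downarrow0}\frac{F(u+\varepsilon x)-F(u)}{\varepsilon},\qquad D_u=T_u-T_{-u}.
\]
The chain rule reads
\begin{equation}\label{eq:chain}
T_u|g|=\sgn(g(u))\,T_ug\quad\text{if }g(u)\ne0,\qquad T_u|g|=|T_ug|\quad\text{if }g(u)=0.
\end{equation}
The support function of a polytope $P$ is $h_P(x)=\max_{p\in P}p\cdot x$.
It satisfies $T_uh_P=h_{P^u}$, where $P^u$ is the face of $P$ on which $p\cdot u$ is largest.
The function $M_B$ is the support function of the simplex with vertices $\e_i$, $i\in B$.

We write $G[B]$ for the subgraph of $G$ induced by $B$.

\begin{lemma}[Admissible graphs]\label{lem:graphs}
A graph $G$ on $n\ge4$ vertices is admissible if and only if its complement has no triangle and no vertex of degree at least three.
In that case $G[B]$ has an edge when $|B|=3$.
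When $|B|\ge4$, it is connected, unless $|B|=4$ and it consists of two disjoint edges.
\end{lemma}

\begin{proof}
Four vertices fail to contain two disjoint edges exactly when the complement has an edge from each of their three perfect matchings.
Three such edges form a triangle or a star, and every triangle or three-edge star arises in this way.
Now let $G$ be admissible, and suppose that $B$ splits into two nonempty parts with no edge between them.
By the degree bound, each part has at most two vertices.
If $|B|\ge4$, then $|B|=4$, and admissibility makes both parts edges.
\end{proof}

\section{The Identity on an Admissible Graph}\label{sec:identity}

This section constructs the identity, with an explicit bound on its length.

\begin{theorem}[restatement of Theorem~\ref{ithm:identity}]\label{thm:identity}
Let $G$ be an admissible graph on $n\ge4$ vertices.
Then $\lambda\Max_n=F_0+\sum_{k=1}^Ks_k|F_k|$ for a positive integer $\lambda$, some $K\le2^{20n}$, signs $s_k$, and $G$-forms $F_k$ with integer coefficients.
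For $k\ge1$ the coefficients of $F_k$ sum to zero.
\end{theorem}

The proof needs three lemmas.
The first describes the errors that can be repaired afterwards.

\begin{definition}[Negligible functions]
For a subspace $U\subseteq\R^n$, let $\cS(U)$ be the span of the functions $h_P$ with $P-P\subseteq U$.
For nonzero $u\in U$ put $U_u=U\cap u^\perp$, so that $D_u$ maps $\cS(U)$ into $\cS(U_u)$.
If $U=\{0\}$, only the zero function is \emph{$U$-negligible}.
Otherwise $F\in\cS(U)$ is \emph{$U$-negligible} if $D_uF$ is $U_u$-negligible for every nonzero $u\in U$.
We write $F\equiv_UF'$ if $F-F'$ is $U$-negligible.
\end{definition}

\begin{lemma}[Negligible errors]\label{lem:negligible}
Let $\dim U=k\ge1$, and consider polytopes $P$ with $P-P\subseteq U$.
\begin{enumerate}
\item If $\dim P<k$, then $h_P$ is $U$-negligible. In particular, so is every linear function.
\item If a rational combination $F=\sum_Pc_Ph_P$ is $U$-negligible, then $F$ is a rational combination of support functions of faces of these polytopes, each of dimension less than $k$.
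\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows by induction on $k$.
Either $p\cdot u$ is constant on $P$ and $D_uh_P=0$, or both faces $P^{\pm u}$ have dimension less than $k-1$.

For the second part, let $W$ be a finite set of nonzero vectors of $U$.
Let $\varphi$ be a function on $U$ that is constant on each chamber of the hyperplanes $w^\perp$, $w\in W$.
Its \emph{flag sum} at an orthogonal basis $u_1,\ldots,u_k$ is
\[
\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,\varphi\bigl(\sigma_1u_1+\varepsilon\sigma_2u_2+\cdots+\varepsilon^{k-1}\sigma_ku_k\bigr)
\]
for small $\varepsilon>0$.
At these points each function $\sgn(w\cdot x)$ equals $\pm\sigma_i$ for one fixed $i$.
So polynomials of degree less than $k$ in these signs have zero flag sums.

We claim the converse, by induction on $k$ and then on $|W|$.
For $k=0$ the flag sum is the only value of $\varphi$, and for $W=\varnothing$ the function is constant.
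Otherwise discard parallel copies from $W$ and pick $w\in W$.
The jump of $\varphi$ across $w^\perp$ is constant on the chambers that the other hyperplanes cut out of $U_w$.
Its flag sums are those of $\varphi$ with $u_k=w$, so they vanish.
Hence the jump is the restriction of a polynomial $\psi$ of degree less than $k-1$ in the other signs.
Now $\varphi-\frac12\sgn(w\cdot x)\psi$ has zero flag sums and no jump across $w^\perp$.
The induction hypothesis for $W\setminus\{w\}$ proves the claim.

Let $W$ consist of all differences of two distinct vertices of one of the polytopes.
The gradient $\nabla F(x)$ depends only on the signs of $w\cdot x$.
Its flag sums are the gradients of the functions $D_{u_k}\cdots D_{u_1}F$, which are zero.
So $\nabla F$ is a polynomial of degree less than $k$ in the signs, with vector coefficients.
On gradients, $T_u$ replaces $\sgn(w\cdot x)$ by the constant $\sgn(w\cdot u)$ whenever $w\cdot u\ne0$.
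It therefore sends each monomial to plus or minus one of its divisors.

For each monomial of $\nabla F$, choose a nonzero $u\in U$ orthogonal to the fewer than $k$ vectors in it.
Then $1-T_u$ annihilates all divisors of that monomial.
The product of these operators, in any order, annihilates $\nabla F$, and hence $F$.
Expanding the product writes $F$ as a signed sum of its images under nonempty products of the $T_u$.
Each such product replaces every $P$ by a face of dimension less than $k$.
\end{proof}

The second lemma compares $D_u$ with a boundary operator.

\begin{definition}[Cubes and cones]
A \emph{$q$-cube in $U$} is a tuple $Q=(v;t_1,\ldots,t_q)$ of vectors of $U$, which may be linearly dependent.
Put $h_Q(x)=v\cdot x+\sum_j\ReLU(t_j\cdot x)$, and define the formal sum
\[
dQ=\sum_{j=1}^q(-1)^{j-1}\bigl[(v+t_j;t_{\ne j})-(v;t_{\ne j})\bigr],
\]
where $t_{\ne j}$ omits $t_j$.
Then $d^2=0$.
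Let $U$ be oriented and of dimension $k$.
For $k$ vectors of $\R^n$, let $\sgn_U$ be $1$ or $-1$ if they form a positive or negative basis of $U$, and $0$ otherwise.
For $(k-1)$-cubes and $k$-cubes in $\R^n$, respectively, put
\[
\rho_U(Q)=\sgn_U(v,t_1,\ldots,t_{k-1})\ReLU(h_Q),\qquad
\beta_U(Q)=\sgn_U(t_1,\ldots,t_k)\,h_Q,
\]
and extend linearly.
For $B=\{b_0<\cdots<b_k\}$ put
\[
\Delta_U(B)=\sgn_U(\e_{b_1}-\e_{b_0},\ldots,\e_{b_k}-\e_{b_0})\,M_B.
\]
We orient $U_u$ so that $u$, followed by a positive basis of $U_u$, is a positive basis of $U$.
\end{definition}

\begin{lemma}[Boundaries]\label{lem:cones}
Let $U$ be oriented and of dimension $k\ge1$, and let $u\in U$ be nonzero.
\begin{enumerate}
\item For every $k$-cube $Q$ in $U$, we have $\rho_U(dQ)\equiv_U\beta_U(Q)$.
\item If $k\ge2$, then $D_u\rho_U(Q)\equiv_{U_u}\beta_{U_u}(Q)-\rho_{U_u}(dQ)$ for every $(k-1)$-cube $Q$ in $U$.
\item If $k\ge2$ and $U=U_B$, then $D_u\Delta_U(B)\equiv_{U_u}\sum_{j=0}^k(-1)^j\Delta_{U_u}(B\setminus\{b_j\})$.
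\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a $k$-dimensional polytope parallel to $U$.
By Lemma~\ref{lem:negligible}, only the facets parallel to $U_u$ matter in $D_uh_P$.
Take such a facet, a basis $\mathbf b$ of its directions, and a vector $w\in U$ that crosses it outwards.
Its support function enters $D_uh_P$ with the sign
\begin{equation}\label{eq:sign}
\sgn(w\cdot u)=\sgn_U(w,\mathbf b)\,\sgn_{U_u}(\mathbf b).
\end{equation}
For the simplex, take $w=\e_{b_0}-\e_{b_j}$ at the facet that omits $b_j$ when $j\ge1$, and $w=\e_{b_1}-\e_{b_0}$ when $j=0$.
This gives the third part.

Suppose that $v,t_1,\ldots,t_{k-1}$ form a basis of $U$, of sign $s$.
Then $\ReLU(h_Q)$ is the support function of the pyramid with apex $0$ and base $v+\sum_j[0,t_j]$.
Its facets are the base and the pyramids over $(v+t_j;t_{\ne j})$ and $(v;t_{\ne j})$.
They are crossed outwards by $v$, $t_j$ and $-t_j$.
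For the bases used in $\beta_{U_u}$ and $\rho_{U_u}$, the factors $\sgn_U(w,\mathbf b)$ in~\eqref{eq:sign} are $s$, $(-1)^js$ and $-(-1)^js$.
This gives the second part for such cubes.

We prove the rest by induction on $k$.
If $U$ is a line with positive basis $w$, then for every real $\tau$,
\begin{equation}\label{eq:line}
\rho_U\bigl((\tau w)\bigr)=\sgn(\tau)\ReLU(\tau w\cdot x)\equiv_U\tfrac\tau2|w\cdot x|.
\end{equation}
For $Q=(v;\tau w)$, both sides of the first part are therefore congruent to $\frac\tau2|w\cdot x|$.

Let $k\ge2$, and let $Q$ be a $(k-1)$-cube whose vectors span a proper subspace of $U$.
Then $\rho_U(Q)=0$.
If that subspace is $U_u$, the second part is the first part for $U_u$.
Otherwise the subspace contains no basis of $U_u$, and every term on the right vanishes.

Finally, for a $k$-cube $Q$ in $U$, the second part and $d^2=0$ give $D_u\rho_U(dQ)\equiv_{U_u}\beta_{U_u}(dQ)$.
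The right side is linear, because $dQ$ consists of pairs of translates with opposite signs.
So $\rho_U(dQ)$ is $U$-negligible.
So is $\beta_U(Q)$, which is a signed sum of support functions of points and segments.
\end{proof}

The third lemma fills cycles using only the edges of $G$.
Consider the exterior algebra over $\Q[X_0^{\pm1},\ldots,X_{n-1}^{\pm1}]$ with one generator $\theta_e$ for each edge $e=\{a<b\}$ of $G$.
We call its elements \emph{chains}, and their \emph{degree} is the exterior degree.
A chain is \emph{on $B$} if it involves only the vertices and edges of $G[B]$.
Put $d\theta_e=X_b-X_a$, and extend $d$ linearly over the Laurent polynomials by the graded Leibniz rule.

For a set $S$ of edges $e_j=\{a_j<b_j\}$, $1\le j\le q$, write $\theta_S=\theta_{e_1}\cdots\theta_{e_q}$.
Call a term $X^\gamma\theta_S$ \emph{balanced} if $\gamma\cdot\one=-q$.
A balanced term on $B$ represents the $q$-cube $Q$ in $U_B$ with
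\begin{equation}\label{eq:term}
v=\gamma+\sum_j\e_{a_j},\qquad t_j=\e_{b_j}-\e_{a_j},\qquad h_Q(x)=\gamma\cdot x+\sum_{e\in S}M_e(x).
\end{equation}
The two meanings of $d$ agree under this correspondence.
Since $\rho_U$ and $\beta_U$ are alternating in the $t_j$, they are well defined on chains with balanced terms.
Let $I$ be the ideal generated by all differences $X_a-X_b$.

\begin{lemma}[Filling]\label{lem:fill}
Let $\Lambda$ consist of a spanning tree of each component of $G[B]$.
Let $z$ be a chain of degree $q$ on $B$ with $dz=0$ and with coefficients in $I^m$, where $m\ge1$.
Assume one of the following.
\begin{enumerate}
\item[(a)] The graph $G[B]$ is connected.
\item[(b)] We have $G[B]=\Lambda$ and $q\ge1$.
\item[(c)] The graph $G[B]$ has an edge, and $z$ vanishes whenever two variables of $B$ are identified.
\end{enumerate}
Then $z=dc$ for a chain $c$ of degree $q+1$ on $B$ with coefficients in $I^{m-1}$.
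For each term $X^{\gamma'}\theta_{S'}$ of $c$ there is a term $X^\gamma\theta_S$ of $z$ with
\[
S'\subseteq S\cup\Lambda,\qquad\gamma'\cdot\one=\gamma\cdot\one-1,\qquad\|\gamma'\|_1\le\|\gamma\|_1+1.
\]
\end{lemma}

\begin{proof}
For each edge $e$ of $G[B]$ outside $\Lambda$, subtract from $\theta_e$ the signed sum of the generators along the path in $\Lambda$ between its ends.
The result $\omega_e$ satisfies $d\omega_e=0$.
We use these $\omega_e$, together with the $\theta_e$ for $e\in\Lambda$, as generators.
This change of generators has constant coefficients.

Remove the edges of $\Lambda$ one at a time, always choosing an edge $e=\{a,b\}$ such that $a$ is a leaf of the remaining forest.
Let $\pi$ substitute $X_b$ for $X_a$ and $0$ for $\theta_e$, and fix the other generators.
For a Laurent polynomial $g$ and a product $\vartheta$ of remaining generators, put
\[
\delta g=\frac{g-\pi g}{d\theta_e},\qquad J(g\vartheta)=(\delta g)\,\theta_e\vartheta.
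\]
The map $\delta$ commutes with multiplication by polynomials free of $X_a$.
Among the remaining generators, only $\theta_e$ has $X_a$ in its differential.
Hence, if $\vartheta$ does not contain $\theta_e$,
\[
\begin{aligned}
dJ(g\vartheta)&=(g-\pi g)\vartheta-(\delta g)\theta_e\,d\vartheta,&\qquad Jd(g\vartheta)&=(\delta g)\theta_e\,d\vartheta,\\
dJ(g\theta_e\vartheta)&=0,&Jd(g\theta_e\vartheta)&=g\theta_e\vartheta.
\end{aligned}
\]
So $dJ+Jd=1-\pi$.
It follows that $z=d(Jz)+\pi z$, and we continue with the cycle $\pi z$.
At the end $z=dc+z'$, where $z'$ arises from $z$ by identifying the variables within each component and setting the generators of $\Lambda$ to zero.
Each of (a), (b), (c) makes $z'=0$.

Every contribution to $c$ comes from several substitutions followed by one application of $\delta$.
Substitutions preserve $I^m$ and $\gamma\cdot\one$, and do not increase $\|\gamma\|_1$.
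The rule $\delta(gg')=(\delta g)g'+(\pi g)\delta g'$ shows that $\delta(I^m)\subseteq I^{m-1}$.
Also $\delta(X_a^j)$ is a signed sum of monomials of degree $j-1$ whose exponent vectors have norm at most $|j|+1$.
Returning to the original generators introduces only edges of $S\cup\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
\emph{The forests.}
Call a pair in $B$ \emph{close in $B$} if at most three elements of $B$ lie strictly between its ends.
For each $B$ we choose a forest $\Lambda_B$ as in Lemma~\ref{lem:fill} that consists of pairs close in $B$.
For $|B|\le5$ all pairs are close.
For larger $B$ the choice is possible because any five consecutive elements of $B$ induce a connected graph, by Lemma~\ref{lem:graphs}.

\emph{The logarithm.}
Evaluate the Taylor polynomial of order $n$ of $\operatorname{arsinh}$ at $(Y-Y^{-1})/2$.
This gives a Laurent polynomial $L(Y)$ with rational coefficients and exponents between $-n$ and $n$, such that
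\begin{equation}\label{eq:log}
L(Y^{-1})=-L(Y),\qquad L(\exp s)=s+O(s^n)\quad\text{as }s\to0.
\end{equation}

\emph{The chains.}
For $a<b$ put $c_{\{a,b\}}=L(X_b/X_a)$.
For $B=\{b_0<\cdots<b_k\}$ with $k\ge2$, we construct a chain $c_B$ of degree $k-1$ on $B$, with balanced terms and coefficients in $I^{n+1-k}$, such that
\begin{equation}\label{eq:zigzag}
dc_B=-z_B,\qquad\text{where}\qquad z_B=\sum_{j=0}^k(-1)^jc_{B\setminus\{b_j\}}.
\end{equation}
For $k=2$ we have $z_B=L(Y_2)-L(Y_1Y_2)+L(Y_1)$, where $Y_j=X_{b_j}/X_{b_{j-1}}$.
By the first equation in~\eqref{eq:log}, it vanishes when two of the three variables are identified.
By the second, it vanishes to order $n$ at $Y_1=Y_2=1$, so it lies in $(Y_1-1,Y_2-1)^n\subseteq I^n$.
Case (c) of Lemma~\ref{lem:fill} supplies $c_B$.

For $k\ge3$ we have $dz_B=0$, since each chain $c_{B\setminus\{b_i,b_j\}}$ occurs in it twice with opposite signs.
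The coefficients of $z_B$ lie in $I^{n+2-k}$.
By Lemma~\ref{lem:graphs}, case (a) or case (b) applies and supplies $c_B$.

\emph{The cones.}
We show by induction on $k\ge1$ that for every oriented $U$ of dimension $k=|B|-1$,
\begin{equation}\label{eq:top}
\rho_U(c_B)\equiv_U\Delta_U(B).
\end{equation}
If $U\ne U_B$, both sides are zero, so let $U=U_B$.
For $k=1$, orient $U$ by $\e_{b_1}-\e_{b_0}$; reversing the orientation negates both sides.
By~\eqref{eq:line}, the left side is congruent to $\frac12L'(1)|x_{b_1}-x_{b_0}|$.
Since $L'(1)=1$, this differs from $M_B$ by a linear function.

Let $k\ge2$, and let $u\in U$ be nonzero.
The terms of $c_B$ with a given edge set are translates of one cube.
Their rational coefficients sum to zero, because elements of $I$ vanish at $(1,\ldots,1)$.
Hence $\beta_{U_u}(c_B)$ is linear.
Lemma~\ref{lem:cones}, equation~\eqref{eq:zigzag}, and the induction hypothesis give
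\[
D_u\rho_U(c_B)\equiv_{U_u}\rho_{U_u}(z_B)\equiv_{U_u}\sum_{j=0}^k(-1)^j\Delta_{U_u}(B\setminus\{b_j\})\equiv_{U_u}D_u\Delta_U(B).
\]
As $u$ is arbitrary, this proves~\eqref{eq:top}.

\emph{The exact identity.}
Let $\mathcal F$ consist of the $G$-forms $h_Q$ in~\eqref{eq:term} for all terms of all chains $c_B$, and of the forms obtained from them by replacing some of the maxima $M_e$ by one of their two arguments.
These forms have integer coefficients summing to zero.
Let $\mathcal V$ be the rational span of the coordinates, the edge maxima of $G$, and the functions $\ReLU(F)$ for $F\in\mathcal F$.

A face of a pyramid is its apex, a face of its base, or the pyramid over such a face.
So $\mathcal V$ contains the support functions of all faces of the pyramids in $\rho_{U_B}(c_B)$.
Orient $U_B$ so that $\Delta_{U_B}(B)=M_B$.
By~\eqref{eq:top} and Lemma~\ref{lem:negligible}, the difference $M_B-\rho_{U_B}(c_B)$ is a rational combination of these functions and of the maxima $M_A$ with $A\subsetneq B$.
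Induction on $|B|$ gives $M_B\in\mathcal V$ for all $B$.
For $B=[n]$, substitute $\ReLU(F)=(F+|F|)/2$, clear denominators, and move positive integer factors inside the absolute values.
This gives the identity with $K\le|\mathcal F|$.

\emph{The number of forms.}
Each member of $\mathcal F$ is $\gamma\cdot x+\sum_{e\in S}M_e$ for some $\gamma\in\Z^n$ and edge set $S$.
The norm $\|\gamma\|_1$ starts at no more than $2n$.
The fillings add at most $n$, and so do the replacements of maxima by coordinates.
This leaves at most $2^n\binom{5n}n\le2^{6n}$ vectors $\gamma$.

Delete the elements of $[n]$ one at a time, obtaining sets $[n]=B_0\supset\cdots\supset B_n=\varnothing$.
Let $C$ be the set of pairs that are close in some $B_j$.
By Lemma~\ref{lem:fill} and the choice of the forests, each $S$ is contained in the set $C$ of some deletion order.
A close pair stays close until one of its ends is deleted, and at that moment this end lies in at most eight close pairs.
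Hence $|C|\le8n$.

It remains to count the sets $C$.
Let $p_j$ be the rank in $B_{j-1}$ of the element deleted at step $j$.
Suppose that $p_{j+1}\le p_j-5$.
Then at least four elements of $B_{j-1}$ lie between the two elements deleted at steps $j$ and $j+1$.
Whichever of the two is deleted first, a close pair of the intermediate set is already close in $B_{j-1}$ if it contains the other one, and is close in $B_{j+1}$ if it does not.
So exchanging the two deletions preserves $C$, and it lowers $(p_1,\ldots,p_n)$ lexicographically.

We may therefore assume that $p_{j+1}\ge p_j-4$ for all $j$.
The numbers $p_j+5j$ then increase strictly within $\{1,\ldots,6n\}$, so there are at most $2^{6n}$ sets $C$.
Altogether $|\mathcal F|\le2^{6n}\cdot2^{8n}\cdot2^{6n}$.
\end{proof}

\begin{remark}[Sorting]
The proof represents every $M_B$ with the same forms.
By inclusion and exclusion, each order statistic is a linear combination of the $M_B$.
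So the same two hidden layers also sort the inputs.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

This section shows that no smaller first layer works.

\begin{theorem}[restatement of Theorem~\ref{ithm:lower}]\label{thm:lower}
Let $n\ge4$.
\begin{enumerate}
\item If $\Max_n$ is a real linear combination of $G$-forms and their absolute values, then $G$ is admissible.
\item If a network with two hidden layers and skip connections computes $\Max_n$ on $[0,1]^n$, then at least $n(n-3)/2$ of its first-layer gates have weight vectors with coordinate sum zero.
\end{enumerate}
\end{theorem}

Let $W$ be a finite set of nonzero vectors of $U_B$.
On $\R^B$, let $\cN_1(W)$ be the span of the linear functions and the functions $|w\cdot x|$ for $w\in W$.
Let $\cN_2(W)$ be the span of all $g$ and $|g|$ for $g\in\cN_1(W)$.
We say that $W$ \emph{suffices for $B$} if $M_B\in\cN_2(W)$.
Put $W_A=W\cap U_A$ for $A\subseteq B$.

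\begin{lemma}[Ties of three and four inputs]\label{lem:ties}
Suppose that $W$ suffices for $[n]$, and let $A\subseteq[n]$ be nonempty.
\begin{enumerate}
\item The set $W_A$ suffices for $A$.
\item If $|A|=3$, then $W_A$ is not empty.
\item If $|A|=4$, then each $c\in A$ lies in the support of a vector of $W_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $u$ to be zero on $A$ and negative elsewhere, with $w\cdot u\ne0$ for all $w\in W\setminus W_A$.
Apply $T_u$ to a representation of $\Max_n$, and then set the coordinates outside $A$ to zero.
Since $T_u\Max_n=M_A$, the chain rule~\eqref{eq:chain} gives the first part.

Suppose that no vector of $W_A$ has $c$ in its support.
Every $g\in\cN_1(W_A)$ then satisfies $g(x+s\e_c)=g(x)+sg(\e_c)$ for all real $s$.
So $D_{\e_c}g=0$ and $D_{\e_c}|g|=2\sgn(g(\e_c))\,g$.
For $|A|\ge2$ it follows that
\[
x_c-M_{A\setminus\{c\}}=D_{\e_c}M_A\in\cN_1(W_A).
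\]
If $|A|=3$ and $W_A$ is empty, this makes the maximum of two numbers linear, which is false.
If $|A|=4$, it puts the maximum of three numbers in $\cN_1(W_A)$.
But $g(x)-g(-x)$ is linear for every $g\in\cN_1(W_A)$.
For the maximum of three numbers, this expression is $1$ at each unit vector and $2$ at their sum.
\end{proof}

The next lemma is the obstruction on five inputs.

\begin{lemma}[Entropy obstruction]\label{lem:entropy}
Let $A=\{a,b,c,a',b'\}$ have five elements, and let $w\in U_A$ have support exactly $\{a,b,c\}$.
Then
\[
W=\{w,\ \e_a-\e_{a'},\ \e_b-\e_{b'},\ \e_{a'}-\e_c,\ \e_{b'}-\e_c,\ \e_{a'}-\e_{b'}\}
\]
does not suffice for $A$.
\end{lemma}

\begin{proof}
\emph{Coordinates.}
Set $x_c=0$, and put $z=(x_{a'},x_{b'})$, $y=(x_a-x_{a'},x_b-x_{b'})$ and $\ell=(w_a,w_b)$.
The numbers $\ell_1$, $\ell_2$ and $\ell_1+\ell_2$ are nonzero.
The maximum becomes
\[
M(z,y)=\max\bigl(0,\ z_1+\ReLU(y_1),\ z_2+\ReLU(y_2)\bigr),
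\]
and each member of $\cN_1(W)$ becomes
\begin{equation}\label{eq:g}
g(z,y)=\varphi(z)+\alpha\,|\ell\cdot(z+y)|+\psi_1(y_1)+\psi_2(y_2).
\end{equation}
Here $\varphi$ is a combination of $z_1,z_2,|z_1|,|z_2|,|z_1-z_2|$, and $\psi_i$ is a combination of $y_i,|y_i|$.
Suppose that $M$ is a combination of finitely many such functions $g$ and their absolute values.
Fix a finite arrangement of linear hyperplanes in $\R^4$, including the six given by $W$, such that $M$ and all these $g$ and $|g|$ are linear on each chamber.

\emph{The entropy function.}
Let $\eta(s)=s\log|s|$, with $\eta(0)=0$, and for $v\in\R^2$ put
\[
E(v)=\eta(\ell_2v_1-\ell_1v_2)-\eta(\ell_2v_1)+\eta(\ell_1v_2).
\]
From $\eta(\tau s)=\tau\eta(s)+s\eta(\tau)$ we get $E(\tau v)=\tau E(v)$ for every real $\tau$.
The function $E$ vanishes on both coordinate axes.
Moreover,
\begin{equation}\label{eq:nonzero}
E(1,-1)=-\eta(w_a)-\eta(w_b)-\eta(w_c)\ne0.
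\end{equation}
Indeed, up to order and a common sign, the three entries of $w$ are $s,t,-s-t$ with $s,t>0$, and $s\log s+t\log t<(s+t)\log(s+t)$.

\emph{The functional.}
For each $\sigma\in\{\pm1\}^2$, choose a generic point $y^\sigma$ in the open quadrant with signs $\sigma$.
The plane $y=y^\sigma$ then lies in no hyperplane of the arrangement, and the hyperplanes that meet it do so in distinct lines.
Let $p_1,\ldots,p_m$ be all unit vectors parallel to these lines, in counterclockwise order and with indices modulo $m$.
They do not depend on $\sigma$.
Choose a unit vector $q_j$ strictly between $p_j$ and $p_{j+1}$.

For large $R$, cut the circle $\|z\|_2=R$ in each of the four planes into arcs, with arc $j$ running from $Rq_{j-1}$ to $Rq_j$.
This arc crosses exactly the lines parallel to $p_j$, one at a time.
Fix $r\in\R^2$ with $\ell\cdot r=1$, and define
\[
\nabla_jF=\begin{cases}\nabla_yF&\text{if }\ell\cdot p_j\ne0,\\ \nabla_yF-(r\cdot\nabla_zF)\,\ell&\text{if }\ell\cdot p_j=0.\end{cases}
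\]
For a continuous function $F$ that is linear on each chamber, put
\[
\Phi(F)=\sum_{\sigma}\sigma_1\sigma_2\sum_{j=1}^m\ \sum_{\substack{\text{crossings on arc }j\\ \text{in the plane }y=y^\sigma}}E\bigl(\text{jump of }\nabla_jF\bigr).
\]
At a given crossing, the gradient of every such $F$ jumps by a multiple of one fixed normal vector.
Since $E$ is linear on each line through the origin, $\Phi$ is linear in $F$.

\emph{The value on the maximum.}
In each of the four planes, $M$ breaks along three rays, with directions $(0,-1)$, $(-1,0)$ and $(1,1)$.
None is orthogonal to $\ell$, so $\nabla_j=\nabla_y$ where they are crossed.
With $\chi_i=(1+\sigma_i)/2$, the three jumps are $\pm(\chi_1,0)$, $\pm(0,\chi_2)$ and $\pm(\chi_1,-\chi_2)$.
All of them lie on an axis, except for the last one when $\sigma=(1,1)$.
By~\eqref{eq:nonzero}, $\Phi(M)=\pm E(1,-1)\ne0$.

\emph{The value on a gate.}
Let $g$ be one of the given functions~\eqref{eq:g}, and put $v^\sigma=(\psi_1'(\sigma_1),\psi_2'(\sigma_2))$.
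Along arc $j$ in the plane $y=y^\sigma$, the vector $\nabla_jg$ is constant:
\[
\nabla_jg=v^\sigma+\kappa_j\ell,\qquad
\kappa_j=\begin{cases}\alpha\sgn(\ell\cdot p_j)&\text{if }\ell\cdot p_j\ne0,\\ -r\cdot\nabla\varphi(p_j)&\text{if }\ell\cdot p_j=0.\end{cases}
\]
In the first case, $\ell\cdot(z+y)$ has the sign of $\ell\cdot p_j$ on the whole arc.
In the second, $\nabla_j$ annihilates $|\ell\cdot(z+y)|$, and $\varphi$ is linear on the sector from $p_{j-1}$ to $p_{j+1}$.
Hence $\Phi(g)=0$.

Put $s_j^\sigma=\sgn g(Rq_j,y^\sigma)$.
Since $\nabla_j|g|=\sgn(g)\nabla_jg$ on each chamber, the innermost sum in $\Phi(|g|)$ telescopes to $(s_j^\sigma-s_{j-1}^\sigma)E(v^\sigma+\kappa_j\ell)$.
Summation by parts around the circle gives
\begin{equation}\label{eq:parts}
\Phi(|g|)=\sum_{j=1}^m\sum_\sigma\sigma_1\sigma_2\,s_j^\sigma\Bigl(E(v^\sigma+\kappa_j\ell)-E(v^\sigma+\kappa_{j+1}\ell)\Bigr).
\end{equation}
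We show that the inner sum vanishes for each $j$.

If $g(q_j,0)\ne0$, then $s_j^\sigma$ does not depend on $\sigma$, because $R$ is large.
The first of the three terms of $E(v^\sigma+\kappa\ell)$ does not depend on $\kappa$.
Each of the other two depends on only one of $\sigma_1,\sigma_2$, and so cancels in the signed sum over $\sigma$.
Thus the inner sum is zero.

If $g(q_j,0)=0$, consider the sector between $p_j$ and $p_{j+1}$ in the plane $y=0$.
It lies in the closure of one chamber, so both $g$ and $|g|$ are linear on it.
As $g$ vanishes at an interior point, it vanishes on the whole sector.
By~\eqref{eq:g}, this means that $\nabla\varphi=-\alpha\sgn(\ell\cdot q_j)\,\ell$ there.
Whichever case of the definition applies, $\kappa_j=\kappa_{j+1}=\alpha\sgn(\ell\cdot q_j)$.
Again the inner sum in~\eqref{eq:parts} is zero.

So $\Phi$ vanishes on every $g$ and $|g|$ in the representation of $M$, which contradicts $\Phi(M)\ne0$.
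\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Graphs.}
Under the hypothesis of the first part, the vectors $\e_a-\e_b$ for the edges of $G$ suffice for $[n]$.
By Lemma~\ref{lem:ties}, the complement of $G$ has no triangle and no vertex of degree at least three.
By Lemma~\ref{lem:graphs}, $G$ is admissible.

\emph{Removing the biases.}
Given a network, choose $\tau\in(0,1)$ such that $\tau w_j\cdot\one+b_j\ne0$ for every gate with $w_j\cdot\one\ne0$.
We have $T_{\tau\one}\Max_n=\Max_n$.
By~\eqref{eq:chain}, the nonzero weight vectors with coordinate sum zero suffice for $[n]$.
It remains to show that every set $W$ that suffices for $[n]$ has at least $n(n-3)/2$ elements.

\emph{A minimal counterexample.}
The bound is trivial for $n=3$.
Take the least $n\ge4$ for which some $W$ violates it, and discard parallel copies from $W$.
Let $H$ be the graph of the pairs that are not the support of a vector of $W$.
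Call a vector of $W$ \emph{wide} if its support has at least three elements.
For a vertex $c$, let $N_c$ be its set of neighbors in $H$, and let $k_c$ count the wide vectors with $c$ in their support.

Exactly $n-1-|N_c|+k_c$ vectors of $W$ have $c$ in their support.
The others suffice for $[n]\setminus\{c\}$ by Lemma~\ref{lem:ties}.
Minimality gives
\[
\frac{n(n-3)}2-1\ge|W|\ge\frac{(n-1)(n-4)}2+n-1-|N_c|+k_c,
\]
that is, $k_c\le|N_c|-2$.

\emph{The wide vectors.}
For each wide vector $w$ with $c$ in its support, call $\supp(w)\setminus\{c\}$ its \emph{trace} at $c$.
Apply the third part of Lemma~\ref{lem:ties} to $c$ and three elements of $N_c$.
The resulting vector must be wide, so every three elements of $N_c$ contain a trace.
A set that meets all traces contained in $N_c$ therefore has at least $|N_c|-2$ elements.
Picking one element from each trace gives such a set with at most $k_c\le|N_c|-2$ elements.
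Consequently
\begin{equation}\label{eq:tight}
|N_c|=k_c+2,
\end{equation}
and the $k_c$ traces all lie in $N_c$ and are pairwise disjoint, since otherwise fewer elements would do.

This holds for every $c$.
So the support of each wide vector is a clique of $H$, and the supports of two wide vectors share at most one vertex.
By the second part of Lemma~\ref{lem:ties}, each triangle of $H$ is the support of a wide vector.
A support with four or more vertices would contain such a triangle, which is impossible.
Hence the supports of the wide vectors are exactly the triangles of $H$, and no two triangles share an edge.

\emph{Five inputs.}
If $H$ has no triangle, then~\eqref{eq:tight} makes it $2$-regular.
In that case $|W|=\binom n2-n=n(n-3)/2$, contrary to our assumption.

So let $\{a,b,c\}$ be a triangle of $H$, with wide vector $w$.
By~\eqref{eq:tight}, the vertex $a$ has a neighbor $b'$ outside the triangle, and $b$ has a neighbor $a'$ outside it.
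No outside vertex is adjacent in $H$ to two vertices of the triangle.
Therefore $a'\ne b'$, and $\{a,b,c\}$ is the only triangle of $H$ in $A=\{a,b,c,a',b'\}$.
The pairs $ab$, $ac$, $bc$, $ab'$ and $ba'$ belong to $H$.
Up to scaling, $W_A$ is thus contained in the set of Lemma~\ref{lem:entropy}, and does not suffice for $A$.
This contradicts the first part of Lemma~\ref{lem:ties}.
\end{proof}

\section{Networks with the Narrowest First Layer}\label{sec:network}

It remains to count the gates that realize the identity.

\begin{corollary}[restatement of Corollary~\ref{icor:network}]\label{cor:network}
Let $n\ge4$.
The least first width of a network with two hidden layers that computes $\Max_n$ on $\R^n$ is $n(n-3)/2$ with skip connections, and lies between $n(n-3)/2+2$ and $\binom n2+1$ without them.
The upper bounds hold with second width at most $2^{20n}+2$, rational weights, and zero biases.
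\end{corollary}

\begin{proof}
Let $G$ consist of the diagonals of the $n$-gon.
Its complement is a cycle of length $n\ge4$, so $G$ is admissible.
Take one gate $\ReLU(x_a-x_b)$ for each diagonal $\{a<b\}$.
Together with the coordinates, these gates span all $G$-forms.
Since $|F|=2\ReLU(F)-F$, Theorem~\ref{thm:identity} gives a network with skip connections and widths $n(n-3)/2$ and $K$.
Theorem~\ref{thm:lower} shows that the first width is optimal.

Now forbid skip connections.
For $n\ge5$ the graph $G$ is connected.
Add the reversed gates $\ReLU(x_b-x_a)$ along a spanning tree of $G$, and the two gates $\ReLU(\pm x_0)$.
Using $t=\ReLU(t)-\ReLU(-t)$, we recover $x_0$ and the differences along the tree, and hence all coordinates.
The first width is $n(n-3)/2+n+1=\binom n2+1$.
Two further gates in the second layer pass the remaining $G$-form to the output.
For $n=4$, the two diagonal gates and the four gates $\ReLU(\pm x_2)$, $\ReLU(\pm x_3)$ yield $M_{\{0,2\}}$ and $M_{\{1,3\}}$.
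Three second-layer gates then compute the maximum of these.

Finally, consider any network without skip connections that computes $\Max_n$ on $\R^n$.
At $x=\tau\one$ its output is $\tau$.
If no first-layer gate had $w_j\cdot\one>0$, the first layer would be constant for all large $\tau$.
So such a gate exists, and letting $\tau\to-\infty$ gives a gate with $w_j\cdot\one<0$.
Neither is among the $n(n-3)/2$ gates counted in Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
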